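\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Hf}{\mathbf{H}}
\newcommand{\Uf}{\mathbf{U}}
\newcommand{\Bf}{\mathbf{B}}
\newcommand{\Ef}{\mathbf{E}}
\newcommand{\Ff}{\mathbf{F}}
\newcommand{\Gf}{\mathbf{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Kf}{\mathbf{K}}
\newcommand{\Lf}{\mathbf{L}}
\newcommand{\Nf}{\mathbf{N}}
\newcommand{\Pf}{\mathbf{P}}
\newcommand{\Qf}{\mathbf{Q}}
\newcommand{\Sf}{\mathbf{S}}
\newcommand{\Xf}{\mathbf{X}}
\newcommand{\Yf}{\mathbf{Y}}
\newcommand{\Zf}{\mathbf{Z}}
\newcommand{\Pt}{\widetilde{\mathbf{P}}}
\newcommand{\Aw}{\mathbf{A}_{\omega}}
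\newcommand{\Ah}{\mathbf{A}_{\omega,h}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\tg}{\widetilde{\gamma}}

\title[Riccati stabilization of a parabolic coupled system]{A short proof of Riccati stabilization and finite element error estimates for a parabolic coupled system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two coupled heat equations with constant coefficients and Dirichlet conditions on a bounded $C^2$ domain. A localized control acts on the first unknown, which drives the second. Akram, Mitra, Nataraj and Ramaswamy proved that a Riccati feedback stabilizes this system at any prescribed exponential rate. For conforming finite elements of small mesh size $h$, they also proved uniform stabilization by the discrete Riccati feedback, an error of order $h^{2(1-\epsilon)}$ for the Riccati operator, and corresponding estimates for states and controls. We give a short proof of all these results from the classical linear quadratic theorem. The error in the Riccati operator is obtained as the fixed point of a quadratic contraction, and uniform stability is deduced from the error bound. The discrete spaces need only have the usual first order approximation property in $H^1_0$, and the argument gives $h^2(1+|\ln h|)$ in place of $h^{2(1-\epsilon)}$.
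\end{abstract}

\maketitle

\noindent\textbf{2020 MSC:} 93D15, 49N10, 65M15, 65M60.\\
\textbf{Keywords.} Coupled heat equations, Riccati feedback, uniform stabilization, finite elements, contraction principle.

\section{Introduction}

\subsection{Model problem}
In a reaction-diffusion system one can often act on only one species, and only in part of the domain. A stabilizing feedback must then reach the other species through the coupling, and in practice it has to be computed from a discretization.

Let $\Omega\subset\mathbb{R}^n$, $n\ge1$, be a bounded connected open set of class $C^2$, and let $\Oc\subset\Omega$ be open and non-empty, with indicator function $\chi_\Oc$. Fix $\eta_0,\beta_0,\kappa>0$ and $\eta_1,\nu_0\in\mathbb{R}$. The system studied by Akram, Mitra, Nataraj and Ramaswamy \cite{AMNR} is
\begin{equation}\label{eq:model}
\begin{aligned}
&y_t-\eta_0\Delta y+\nu_0y+\eta_1z=u\chi_\Oc &&\text{in }\Omega\times(0,\infty),\\
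&z_t-\beta_0\Delta z+(\kappa+\nu_0)z-y=0 &&\text{in }\Omega\times(0,\infty),\\
&y=z=0 &&\text{on }\partial\Omega\times(0,\infty),\\
&y(\cdot,0)=y_0,\quad z(\cdot,0)=z_0 &&\text{in }\Omega.
\end{aligned}
\end{equation}
Given $\omega>0$, one looks for a bounded linear feedback under which every solution with $L^2$ data decays faster than $e^{-\omega t}$, and for the error made when this feedback is computed by finite elements. Theorems 2.1--2.4 of \cite{AMNR} answer both questions. The purpose of this article is a shorter proof of those four theorems.

\subsection{Literature survey}
Accounts of the linear quadratic problem in Hilbert spaces are given in \cite{BDDM,CZ}. The reduction of stabilizability to the controllability of finitely many modes goes back to Triggiani \cite{Tri}.

\medskip\noindent
Banks and Kunisch \cite{BK} proved convergence of approximate Riccati operators for parabolic systems. Kroller and Kunisch \cite{KK} obtained rates on a finite horizon, of second order up to a logarithm; see Hansen, Stillfjord and \AA berg \cite{HSA} for a recent fully discrete analysis. The infinite horizon theory for analytic semigroups, with rates, is due to Lasiecka and Triggiani \cite{LT91,Las92}, \cite[Chapter 4]{LT}. Badra and Raymond \cite{BR} treat nonconforming approximations. These last two theories allow unbounded control operators, which are not considered here.

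\medskip\noindent
The proof in \cite{AMNR} follows \cite{LT}. It transfers stability from the continuous closed loop to the discrete system, and uses this to bound the discrete Riccati operators. A parameter-dependent version of Datko's theorem then gives uniform stability of the optimal discrete loops. Next, stability is transferred back to the continuous system driven by the discrete feedback. Finally, the Riccati error is estimated by comparing the costs of four closed loops.

\medskip\noindent
Fixed point arguments based on the closed loop Lyapunov operator are standard in the perturbation theory of matrix Riccati equations; see Sun \cite{Sun}. The underlying algebra is that of Kleinman's iteration \cite{Kle}. In a related spirit, Burns and Cheung \cite{BC} derive Galerkin error estimates from the Brezzi--Rappaz--Raviart theorem. They work with compact operators, whereas the state weight here is the identity.

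\subsection{Methodology and contributions}
We estimate the Riccati error first and deduce the stability of the optimal discrete loop from it. The proof has three parts.
\begin{enumerate}
\item The low modes of the Laplacian can be steered to zero, and the high modes decay without control. The classical linear quadratic theorem then provides the Riccati operator $\Pf$.
\item One comparison result, Proposition \ref{prop:compare}, shows that a stable loop changes little when it is discretized and its feedback is slightly altered.
\item The discrete Riccati equation, written for the error $\Xf$, reads $\Xf=\Xf_0+\Lambda_h(\Xf\Bf\Bf^*\Xf)$, where $\Bf$ is the control operator. By the comparison result, the linear maps $\Lambda_h$ are uniformly bounded and $\Xf_0$ is small. The contraction principle gives a small solution $\Xf$. The same comparison result then applies to the discrete Riccati feedback and yields the remaining assertions.
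\end{enumerate}
This removes the transfer of stability from the discrete to the continuous system, the uniform Datko theorem and the comparison of costs. We also need no formulas for the spectrum of the coupled operator, no abstract lemma on inverses of perturbed unbounded operators, and no inverse inequality.

The individual devices are known. Besides those credited above, we use the Aubin--Nitsche argument (see \cite{Tho}), an absorption argument in the manner of Schatz \cite{Sch}, and contour integration of resolvent errors as in Fujita and Mizutani \cite{FM}. Inserting the continuous feedback into the discrete system is also the first step in \cite{LT,AMNR}. Our contribution is to combine these devices into a short proof. The logarithmic rate is a by-product, of a type familiar from \cite{KK,HSA}.

\subsection{Organisation}
Section \ref{sec:main} states the four theorems, and Section \ref{sec:cont} proves the first. Section \ref{sec:approx} contains the one finite element estimate that we need, and Section \ref{sec:pert} the comparison result. The discrete Riccati equation is treated in Section \ref{sec:riccati}, and the error estimates are read off in Section \ref{sec:errors}.

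\subsection{Notations}
All spaces are complex. We put $\Uf=L^2(\Omega)$ and $\Hf=L^2(\Omega)^2$, with inner products $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ stands for their norms and for the induced operator norms. We write $R(\mu,F)=(\mu-F)^{-1}$; a bound on $R(\mu,F)$ includes the assertion that $\mu$ is in the resolvent set. For $a,c>0$ let
\[
\Wc(a,c)=\{\mu\in\mathbb{C}:\ \Re\mu\ge-a-c|\Im\mu|\},
\]
the closed sector with vertex $-a$ and half-angle $\frac\pi2+\arctan c$. For $0<h<1$ let
\[
\tau_h=h^2(1+|\ln h|)\in(0,1).
\]
Constants $C$ may change from line to line. They never depend on $h$, $t$, $\mu$ or the initial state.

\section{Main results}\label{sec:main}

Fix $\omega>0$ and set
\[
\Lf=\begin{pmatrix}-\eta_0\Delta&0\\0&-\beta_0\Delta\end{pmatrix},\qquad
\Nf=\begin{pmatrix}\omega-\nu_0&-\eta_1\\1&\omega-\kappa-\nu_0\end{pmatrix},\qquad
\Bf u=\begin{pmatrix}u\chi_\Oc\\0\end{pmatrix},
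\]
with $D(\Lf)=(H^2(\Omega)\cap H^1_0(\Omega))^2$. Then $\Nf\in\Lc(\Hf)$ and $\|\Bf\|\le1$. By elliptic regularity, $\Lf$ is the positive self-adjoint operator associated with the form
\[
\ell\big((y,z),(\phi,\psi)\big)=\eta_0\langle\nabla y,\nabla\phi\rangle+\beta_0\langle\nabla z,\nabla\psi\rangle
\quad\text{on }H^1_0(\Omega)^2,
\]
and $\Lf^{-1}$ is bounded from $\Hf$ to $H^2(\Omega)^2$. Multiplying the state and the control by $e^{\omega t}$ turns \eqref{eq:model} into
\begin{equation}\label{eq:state}
\Yf'=\Aw\Yf+\Bf u,\qquad\Yf(0)=\Yf_0,\qquad\text{where }\Aw=\Nf-\Lf.
\end{equation}
Thus a feedback that makes \eqref{eq:state} exponentially stable gives the required decay in \eqref{eq:model}. It is found by minimizing
\begin{equation}\label{eq:cost}
J(\Yf,u)=\int_0^\infty\big(\|\Yf(t)\|^2+\|u(t)\|^2\big)\,dt
\end{equation}
over $u\in L^2(0,\infty;\Uf)$, where $\Yf$ is the mild solution of \eqref{eq:state}.

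\begin{Theorem}[continuous stabilization]\label{th:cont}
For every $\omega>0$ the following hold.
\begin{itemize}
\item[(a)] Exactly one $\Pf=\Pf^*\ge0$ in $\Lc(\Hf)$ satisfies
\[
\Aw^*\Pf+\Pf\Aw-\Pf\Bf\Bf^*\Pf+\Id=0\quad\text{on }D(\Lf).
\]
\item[(b)] For each $\Yf_0\in\Hf$, the unique minimizer of $J$ subject to \eqref{eq:state} is
\[
\Yf^\sharp(t)=e^{t(\Aw-\Bf\Bf^*\Pf)}\Yf_0,\qquad u^\sharp(t)=-\Bf^*\Pf\Yf^\sharp(t),
\]
and $J(\Yf^\sharp,u^\sharp)=\langle\Pf\Yf_0,\Yf_0\rangle$.
\item[(c)] The operator $\Aw-\Bf\Bf^*\Pf$, with domain $D(\Lf)$, generates an analytic semigroup, and there are $M,\gamma>0$ with $\|e^{t(\Aw-\Bf\Bf^*\Pf)}\|\le Me^{-\gamma t}$ for $t\ge0$.
\end{itemize}
\end{Theorem}

For the discretization, let $V_h\subset H^1_0(\Omega)$, $0<h<1$, be finite dimensional spaces such that
\begin{equation}\label{eq:approx}
\inf_{v_h\in V_h}\|\nabla(v-v_h)\|\le Ch\|v\|_{H^2(\Omega)}\quad\text{for all }v\in H^2(\Omega)\cap H^1_0(\Omega).
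\end{equation}
This is the standard approximation property of piecewise linear elements \cite[Chapter 1]{Tho}. Conformity and \eqref{eq:approx} are both part of the finite element setting of \cite{AMNR}, where the meshes are also assumed quasi-uniform.

Let $\Hf_h=V_h\times V_h$ and let $\Pi_h$ be the orthogonal projection of $\Hf$ onto $\Hf_h$. Define $\Lf_h\in\Lc(\Hf_h)$ by $\langle\Lf_h\xi_h,\zeta_h\rangle=\ell(\xi_h,\zeta_h)$ for $\xi_h,\zeta_h\in\Hf_h$. The Galerkin approximation of \eqref{eq:state} is
\begin{equation}\label{eq:dstate}
\Yf_h'=\Ah\Yf_h+\Bf_hu_h,\qquad\Yf_h(0)=\Yf_{0,h}\in\Hf_h,
\end{equation}
where $\Ah=\Pi_h\Nf-\Lf_h$ on $\Hf_h$ and $\Bf_h=\Pi_h\Bf\in\Lc(\Uf,\Hf_h)$. Note that $\Bf_h^*$ is the restriction of $\Bf^*$ to $\Hf_h$. The cost is again \eqref{eq:cost}.

\begin{Theorem}[uniform stabilization by the discrete Riccati feedback]\label{th:disc}
Assume \eqref{eq:approx}, let $\gamma$ be as in Theorem \ref{th:cont}, and fix any $\omega_P\in(0,\gamma)$. There is $h_0\in(0,1)$ such that the following hold for $0<h<h_0$.
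\begin{itemize}
\item[(a)] Exactly one $\Pf_h=\Pf_h^*\ge0$ in $\Lc(\Hf_h)$ satisfies
\begin{equation}\label{eq:dare}
\Ah^*\Pf_h+\Pf_h\Ah-\Pf_h\Bf_h\Bf_h^*\Pf_h+\Id=0\quad\text{on }\Hf_h.
\end{equation}
\item[(b)] For each $\Yf_{0,h}\in\Hf_h$, the unique minimizer of $J$ subject to \eqref{eq:dstate} is
\[
\Yf_h^\sharp(t)=e^{t(\Ah-\Bf_h\Bf_h^*\Pf_h)}\Yf_{0,h},\qquad u_h^\sharp(t)=-\Bf_h^*\Pf_h\Yf_h^\sharp(t),
\]
and $J(\Yf_h^\sharp,u_h^\sharp)=\langle\Pf_h\Yf_{0,h},\Yf_{0,h}\rangle$.
\item[(c)] The closed loop semigroups are uniformly analytic and uniformly exponentially stable: there are $c,C,M_P>0$, independent of $h$, such that for $\mu\in\Wc(\omega_P,c)$ and $t\ge0$,
\[
\|R(\mu,\Ah-\Bf_h\Bf_h^*\Pf_h)\|\le\frac{C}{1+|\mu|},\qquad
\|e^{t(\Ah-\Bf_h\Bf_h^*\Pf_h)}\|\le M_Pe^{-\omega_Pt}.
\]
\end{itemize}
\end{Theorem}

\begin{Theorem}[errors in the Riccati operator, cost and gain]\label{th:riccati}
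In the setting of Theorem \ref{th:disc}, $h_0$ can be chosen so that, for $0<h<h_0$, $\Yf_0\in\Hf$ and $\Yf_{0,h}=\Pi_h\Yf_0$,
\begin{itemize}
\item[(a)] $\|\Pf-\Pf_h\Pi_h\|_{\Lc(\Hf)}\le C\tau_h$,
\item[(b)] $|J(\Yf^\sharp,u^\sharp)-J(\Yf_h^\sharp,u_h^\sharp)|\le C\tau_h\|\Yf_0\|^2$,
\item[(c)] $\|\Bf^*\Pf-\Bf_h^*\Pf_h\Pi_h\|_{\Lc(\Hf,\Uf)}\le C\tau_h$,
\item[(d)] $\|\Bf^*\Pf-\Bf_h^*\Pf_h\|_{\Lc(\Hf_h,\Uf)}\le C\tau_h$.
\end{itemize}
\end{Theorem}

\begin{Theorem}[errors in the state and the control]\label{th:traj}
In the setting of Theorem \ref{th:disc}, let $\tg\in(0,\gamma)$. There is $\widetilde h_0\in(0,h_0)$ such that, for $0<h<\widetilde h_0$, $\Yf_0\in\Hf$ and $\Yf_{0,h}=\Pi_h\Yf_0$,
\begin{itemize}
\item[(a)] $\|\Yf^\sharp(t)-\Yf_h^\sharp(t)\|\le C\tau_h\,t^{-1}e^{-\tg t}\|\Yf_0\|$ for all $t>0$,
\item[(b)] $\|\Yf^\sharp-\Yf_h^\sharp\|_{L^2(0,\infty;\Hf)}\le C\tau_h^{1/2}\|\Yf_0\|$,
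\item[(c)] $\|u^\sharp(t)-u_h^\sharp(t)\|\le C\tau_h\,t^{-1}e^{-\tg t}\|\Yf_0\|$ for all $t>0$,
\item[(d)] $\|u^\sharp-u_h^\sharp\|_{L^2(0,\infty;\Uf)}\le C\tau_h^{1/2}\|\Yf_0\|$.
\end{itemize}
\end{Theorem}

\begin{Remark}
For each $\epsilon\in(0,1)$ we have $\tau_h\le C_\epsilon h^{2(1-\epsilon)}$ and $\tau_h^{1/2}\le C_\epsilon h^{1-\epsilon}$ for all $h\in(0,1)$. Hence Theorems \ref{th:cont}--\ref{th:traj} contain Theorems 2.1--2.4 of \cite{AMNR}, item by item.
\end{Remark}

\section{Continuous dynamics}\label{sec:cont}

\subsection{Analytic semigroups}
Every generator that we study, continuous or discrete, is covered by the following standard fact. Put $d(\mu)=\operatorname{dist}(\mu,(-\infty,0])$.

\begin{Lemma}[bounded perturbations]\label{lem:bounded}
Let $L\ge0$ be self-adjoint on a Hilbert space, let $k>0$, and let $K$ be bounded with $\|K\|\le k$. Then $K-L$ generates an analytic semigroup, $\|e^{t(K-L)}\|\le e^{kt}$ for $t\ge0$, and
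\[
\|R(\mu,K-L)\|\le\frac{2}{d(\mu)}\quad\text{whenever }d(\mu)\ge2k.
\]
\end{Lemma}

\begin{proof}
The operator $-L$ generates an analytic contraction semigroup. Adding $K$ preserves analyticity and multiplies the bound by at most $e^{kt}$ \cite[Theorem 3.1.1 and Corollary 3.2.2]{Paz}. Since $\|(\mu+L)^{-1}\|\le1/d(\mu)$, the last claim follows from $\mu+L-K=(I-K(\mu+L)^{-1})(\mu+L)$ and a Neumann series.
\end{proof}

We also recall the inversion formula \cite[Theorem 1.7.7]{Paz}. If a generator $F$ satisfies $\|R(\mu,F)\|\le C/(1+|\mu|)$ on $\Wc(a,c)$, then, with the boundary oriented upwards,
\begin{equation}\label{eq:contour}
e^{tF}=\frac1{2\pi i}\int_{\partial\Wc(a,c)}e^{t\mu}R(\mu,F)\,d\mu\quad\text{for }t>0.
\end{equation}

\subsection{Proof of Theorem \ref{th:cont}}
The only result that we quote from control theory is the following textbook theorem, which is used in \cite{AMNR} as well; see \cite[Part V, Chapter 1]{BDDM} or \cite[Section 6.2]{CZ}. It concerns a single system and gives no uniformity in a parameter.

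\begin{Theorem}[classical linear quadratic theorem]\label{th:LQ}
Let $A$ generate a strongly continuous semigroup on a Hilbert space $X$, let $U$ be a Hilbert space, and let $B\in\Lc(U,X)$. Suppose that for each $x_0\in X$ some control gives the mild solution of $x'=Ax+Bu$, $x(0)=x_0$, a finite cost $\int_0^\infty(\|x\|^2+\|u\|^2)\,dt$. Then exactly one $P=P^*\ge0$ in $\Lc(X)$ maps $D(A)$ into $D(A^*)$ and satisfies $A^*P+PA-PBB^*P+I=0$ on $D(A)$. The semigroup generated by $A-BB^*P$ is exponentially stable. The unique optimal control is given by the feedback $u=-B^*Px$, and its cost is $\langle Px_0,x_0\rangle$.
\end{Theorem}

\begin{Lemma}[finite cost]\label{lem:finite}
For each $\Yf_0\in\Hf$ there is a control for which the solution of \eqref{eq:state} has $J(\Yf,u)<\infty$.
\end{Lemma}

\begin{proof}
Let $E$ be the span of the Dirichlet eigenfunctions of $-\Delta$ with eigenvalue at most $(\|\Nf\|+1)/\min\{\eta_0,\beta_0\}$. Let $\pi$ be the orthogonal projection onto the finite dimensional space $\Ef=E\times E$. It commutes with $\Lf$ and with the constant matrix $\Nf$, hence with $e^{t\Aw}$ and $e^{t\Aw^*}$. For $\xi\in D(\Lf)\cap\Ef^\perp$ we have $\Re\langle\Aw\xi,\xi\rangle\le-\|\xi\|^2$, so uncontrolled solutions starting in $\Ef^\perp$ decay at least like $e^{-t}$. It therefore suffices to achieve $\pi\Yf(1)=0$ and then switch the control off. This is possible if the map
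\[
L^2(0,1;\Uf)\to\Ef,\qquad u\mapsto\pi\int_0^1e^{(1-s)\Aw}\Bf u(s)\,ds,
\]
is onto.

Let $\xi\in\Ef$ be orthogonal to its range, and write $(\phi(t),\psi(t))=e^{t\Aw^*}\xi\in\Ef$. Then $\chi_\Oc\phi(t)=\Bf^*e^{t\Aw^*}\xi=0$ for $0\le t\le1$. Elements of $E$ are finite sums of eigenfunctions of the Laplacian, so they are real analytic in the connected set $\Omega$. Hence $\phi(t)=0$ in all of $\Omega$. The first row of the adjoint system,
\[
\phi'=\eta_0\Delta\phi+(\omega-\nu_0)\phi+\psi,
\]
now gives $\psi(t)=0$. Thus $\xi=0$, and the map is onto.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cont}]
By Lemma \ref{lem:finite}, Theorem \ref{th:LQ} applies to $(\Aw,\Bf)$. Analyticity follows from Lemma \ref{lem:bounded} with $K=\Nf-\Bf\Bf^*\Pf$.
\end{proof}

\section{Approximation of continuous dynamics}\label{sec:approx}

From now on \eqref{eq:approx} is assumed. It enters only through the Aubin--Nitsche estimate for the uncoupled operator $\Lf$.

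\begin{Lemma}[elliptic error]\label{lem:elliptic}
For $0<h<1$, $\|\Lf^{-1}-\Lf_h^{-1}\Pi_h\|\le Ch^2$.
\end{Lemma}

\begin{proof}
For $g\in\Hf$ put $\xi=\Lf^{-1}g$ and $\xi_h=\Lf_h^{-1}\Pi_hg$. Then $\xi_h$ is the $\ell$-orthogonal projection of $\xi$ onto $\Hf_h$. By \eqref{eq:approx} and elliptic regularity,
\[
\langle g,\xi-\xi_h\rangle=\ell(\xi,\xi-\xi_h)=\ell(\xi-\xi_h,\xi-\xi_h)\le Ch^2\|g\|^2.
\]
Thus the self-adjoint operator $\Lf^{-1}-\Lf_h^{-1}\Pi_h$ lies between $0$ and $Ch^2\Id$.
\end{proof}

\section{Feedback operators and a perturbation result}\label{sec:pert}

The next proposition treats the discretization and a change of feedback as one perturbation.

\begin{Proposition}[comparison of closed loops]\label{prop:compare}
Let $\Kf\in\Lc(\Hf)$ and $\Ff=\Kf-\Lf$. Suppose that $\|e^{t\Ff}\|\le Me^{-\gamma t}$ for $t\ge0$, and let $0<\tg<\gamma$. There are $c,C>0$ and $\delta_0\in(0,1]$ with the following property. Whenever $h\in(0,1)$ and $\Kf'\in\Lc(\Hf)$ satisfy
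\[
\delta:=h^2+\|\Kf-\Kf'\|\le\delta_0,
\]
the operator $\Ff_h=\Pi_h\Kf'-\Lf_h$ on $\Hf_h$ satisfies
\begin{itemize}
\item[(a)] $\|R(\mu,\Ff_h)\|\le C/(1+|\mu|)$ for $\mu\in\Wc(\tg,c)$,
\item[(b)] $\|e^{t\Ff}-e^{t\Ff_h}\Pi_h\|\le Ce^{-\tg t}\min\{1,\delta/t\}$ for $t>0$,
\item[(c)] $\|e^{t\Ff_h}\|\le Ce^{-\tg t}$ for $t\ge0$.
\end{itemize}
\end{Proposition}

\begin{proof}
Assume $\delta\le1$, so that $k=\|\Kf\|+1$ bounds the norms of both $\Kf$ and $\Kf'$. No constant below depends on $\Kf'$. Put
\[
c=\frac{\gamma-\tg}{4k},\qquad\Wc=\Wc(\tg,c),\qquad\Wc_0=\{\mu\in\Wc:\ d(\mu)\le2k\}.
\]

\noindent\textbf{Step 1. Direct bounds.}
Every $\mu\in\Wc$ satisfies
\[
|\Im\mu|\le d(\mu)\qquad\text{and}\qquad-\tg-c\,d(\mu)\le\Re\mu\le d(\mu).
\]
Hence $\Wc_0$ is bounded and lies in the half-plane $\Re\mu\ge-(\gamma+\tg)/2$. There the Laplace transform of the semigroup gives $\|R(\mu,\Ff)\|\le2M/(\gamma-\tg)$. On $\Wc\setminus\Wc_0$ we have $1+|\mu|\le Cd(\mu)$, and Lemma \ref{lem:bounded} applies to both $\Ff$ and $\Ff_h$. This proves (a) on $\Wc\setminus\Wc_0$, together with
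\begin{equation}\label{eq:resF}
\|R(\mu,\Ff)\|\le\frac{C}{1+|\mu|}\quad\text{for all }\mu\in\Wc.
\end{equation}

\noindent\textbf{Step 2. The resolvent error.}
Let $\mu\in\Wc$ and $R=R(\mu,\Ff)$. Suppose that $f\in\Hf$ and $\xi_h\in\Hf_h$ satisfy $(\mu-\Ff_h)\xi_h=\Pi_hf$. Equivalently,
\[
\xi_h=\Lf_h^{-1}\Pi_hg,\qquad\text{where }g=f-(\mu-\Kf')\xi_h.
\]
Put $\xi=\Lf^{-1}g$, so that $\|\xi-\xi_h\|\le Ch^2\|g\|$ by Lemma \ref{lem:elliptic}. We have
\[
(\mu-\Ff)\xi=(\mu-\Kf)\xi+g=f+(\mu-\Kf)(\xi-\xi_h)+(\Kf'-\Kf)\xi_h.
\]
Applying $R$ gives
\[
\xi_h-Rf=\big(\mu R-R\Kf-\Id\big)(\xi-\xi_h)+R\,(\Kf'-\Kf)\xi_h.
\]
By \eqref{eq:resF}, both $R$ and $\mu R$ are bounded uniformly on $\Wc$. Therefore
\begin{equation}\label{eq:key}
\|\xi_h-Rf\|\le C_1\delta\big(\|f\|+(1+|\mu|)\|\xi_h\|\big),
\end{equation}
with $C_1$ independent of $\mu$, $h$ and $\Kf'$.

Choose $\delta_0\in(0,1]$ so that $C_1\delta_0(1+|\mu|)\le\frac12$ on the bounded set $\Wc_0$, and let $\delta\le\delta_0$. For $\mu\in\Wc_0$ the last term in \eqref{eq:key} can be absorbed, which gives $\|\xi_h\|\le C\|f\|$. Taking $f=0$ shows that $\mu-\Ff_h$ is injective, hence invertible on the finite dimensional space $\Hf_h$. The same bound then proves (a) on $\Wc_0$. Inserting (a) into \eqref{eq:key}, we obtain
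\begin{equation}\label{eq:reserr}
\|R(\mu,\Ff)-R(\mu,\Ff_h)\Pi_h\|\le C\delta\quad\text{for all }\mu\in\Wc.
\end{equation}

\noindent\textbf{Step 3. The semigroups.}
Parametrize $\partial\Wc$ by $\mu=-\tg-c|s|+is$. By \eqref{eq:contour} and \eqref{eq:reserr},
\[
\|e^{t\Ff}-e^{t\Ff_h}\Pi_h\|\le C\delta e^{-\tg t}\int_{-\infty}^\infty e^{-ct|s|}\,ds\le Ce^{-\tg t}\,\frac{\delta}{t}.
\]
For $t\le\delta\le1$, both semigroups have norm at most $e^k$ by Lemma \ref{lem:bounded}. This proves (b). Finally, (c) follows from (b) and the decay of $e^{t\Ff}$.
\end{proof}

\section{Stabilization of the approximate system and the discrete Riccati equation}\label{sec:riccati}

Let $\Pf$, $M$ and $\gamma$ be as in Theorem \ref{th:cont}. In the rest of the article,
\[
\Gf=\Bf\Bf^*,\qquad\Kf=\Nf-\Gf\Pf,\qquad\Sf(t)=e^{t(\Kf-\Lf)},\qquad\Qf=\Id+\Pf\Gf\Pf.
\]
Then $0\le\Gf\le\Id$ and $\|\Sf(t)\|\le Me^{-\gamma t}$. The formula for the optimal cost in Theorem \ref{th:cont}(b) says that
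\begin{equation}\label{eq:P}
\Pf=\int_0^\infty\Sf(t)^*\Qf\,\Sf(t)\,dt,
\end{equation}
where operator integrals are understood in the strong sense.

\begin{proof}[Proof of Theorems \ref{th:disc} and \ref{th:riccati}(a)]
The threshold $h_0$ is determined by the finitely many smallness conditions on $h$ imposed below.

\medskip\noindent\textbf{Step 1. The continuous feedback in the discrete system.}
On $\Hf_h$ let
\[
\Ff_h=\Pi_h\Kf-\Lf_h=\Ah-\Pi_h\Gf\Pf,
\]
and put $\Sf_h(t)=e^{t\Ff_h}\Pi_h\in\Lc(\Hf)$. For small $h$, Proposition \ref{prop:compare} with $\Kf'=\Kf$ and $\tg=\omega_P$ gives
\begin{equation}\label{eq:frozen}
\|\Sf_h(t)\|\le Ce^{-\omega_Pt},\qquad\|\Sf(t)-\Sf_h(t)\|\le Ce^{-\omega_Pt}\min\{1,h^2/t\}.
\end{equation}
In particular, the feedback $u_h=-\Bf^*\Pf\Yf_h$ gives \eqref{eq:dstate} a finite cost. Theorem \ref{th:LQ} yields parts (a) and (b) of Theorem \ref{th:disc}.

\medskip\noindent\textbf{Step 2. A contraction.}
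For self-adjoint $\Zf\in\Lc(\Hf)$ define the self-adjoint operator
\[
\Lambda_h(\Zf)=\int_0^\infty\Sf_h(t)^*\Zf\,\Sf_h(t)\,dt.
\]
By \eqref{eq:P} and \eqref{eq:frozen},
\[
\|\Pf-\Lambda_h(\Qf)\|\le\|\Qf\|\int_0^\infty\big(\|\Sf\|+\|\Sf_h\|\big)\|\Sf-\Sf_h\|\,dt
\le C\int_0^\infty e^{-2\omega_Pt}\min\{1,h^2/t\}\,dt.
\]
Splitting at $t=h^2$ and $t=1$, as in \cite[Lemma 2.7]{HSA}, bounds the last integral by $h^2+2h^2|\ln h|+h^2/(2\omega_P)$. So there is $C_2\ge1$, independent of $h$, with
\[
\|\Pf-\Lambda_h(\Qf)\|\le C_2\tau_h,\qquad\|\Lambda_h(\Zf)\|\le C_2\|\Zf\|.
\]
Put $r=2C_2\tau_h$ and take $h$ so small that $4C_2r\le1$. On the closed ball of self-adjoint $\Xf\in\Lc(\Hf)$ with $\|\Xf\|\le r$, the map
\[
\Phi(\Xf)=\Pf-\Lambda_h(\Qf)+\Lambda_h(\Xf\Gf\Xf)
\]
satisfies
\[
\|\Phi(\Xf)\|\le\frac r2+C_2r^2\le r,\qquad
\|\Phi(\Xf)-\Phi(\Xf')\|\le2C_2r\|\Xf-\Xf'\|\le\frac12\|\Xf-\Xf'\|.
\]
It therefore has a fixed point $\Xf$ in this ball.

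\medskip\noindent\textbf{Step 3. The fixed point is the Riccati error.}
Put $\Pt=\Pf-\Xf$ and $\Zf=\Qf-\Xf\Gf\Xf$. The fixed point equation reads $\Pt=\Lambda_h(\Zf)$, and in particular $\Pt=\Pi_h\Pt\Pi_h$. Since $\Qf\ge\Id$ and $\|\Xf\|\le1$, we have $\Zf\ge0$, hence $\Pt\ge0$. Integrating the derivative of $e^{t\Ff_h^*}\Pi_h\Zf e^{t\Ff_h}$ over $(0,\infty)$ gives
\[
\Ff_h^*\Pt+\Pt\Ff_h+\Pi_h\Zf=0\quad\text{on }\Hf_h.
\]
On the other hand, the definition of $\Ff_h$ and the relation $\Xf=\Pf-\Pt$ give, on $\Hf_h$,
\begin{align*}
\Ff_h^*\Pt+\Pt\Ff_h&=\Ah^*\Pt+\Pt\Ah-\Pi_h\Pf\Gf\Pt-\Pt\Gf\Pf,\\
\Pi_h\Zf&=\Id-\Pt\Gf\Pt+\Pi_h\Pf\Gf\Pt+\Pt\Gf\Pf.
\end{align*}
The mixed terms cancel in the sum, so the restriction of $\Pt$ to $\Hf_h$ is a non-negative self-adjoint solution of \eqref{eq:dare}. By the uniqueness obtained in Step 1, $\Pt=\Pf_h\Pi_h$. Thus
\begin{equation}\label{eq:Perr}
\|\Pf-\Pf_h\Pi_h\|=\|\Xf\|\le2C_2\tau_h,
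\end{equation}
which is Theorem \ref{th:riccati}(a).

\medskip\noindent\textbf{Step 4. The optimal discrete loop.}
Take $\Kf'=\Nf-\Gf\Pf_h\Pi_h$. Then, by \eqref{eq:Perr},
\begin{equation}\label{eq:Kprime}
\Pi_h\Kf'-\Lf_h=\Ah-\Bf_h\Bf_h^*\Pf_h\ \text{ on }\Hf_h,\qquad h^2+\|\Kf-\Kf'\|\le C\tau_h.
\end{equation}
For small $h$, parts (a) and (c) of Proposition \ref{prop:compare}, with $\tg=\omega_P$, give Theorem \ref{th:disc}(c).
\end{proof}

\section{Error estimates}\label{sec:errors}

We keep the notation $\Xf=\Pf-\Pf_h\Pi_h$.

\begin{proof}[Proof of Theorem \ref{th:riccati}(b)--(d)]
The difference of the optimal costs is $\langle\Xf\Yf_0,\Yf_0\rangle$. The operator in (c) is $\Bf^*\Xf$, and the one in (d) is its restriction to $\Hf_h$. All three estimates follow from \eqref{eq:Perr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:traj}]
By \eqref{eq:Kprime}, Proposition \ref{prop:compare}(b) applies with the given $\tg$ for all $h$ below some $\widetilde h_0\in(0,h_0)$. It gives
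\begin{equation}\label{eq:Yerr}
\|\Yf^\sharp(t)-\Yf_h^\sharp(t)\|\le Ce^{-\tg t}\min\{1,\tau_h/t\}\|\Yf_0\|\quad\text{for }t>0.
\end{equation}
For the controls, write
\[
u^\sharp-u_h^\sharp=-\Bf^*\Xf\Yf^\sharp-\Bf^*(\Pf-\Xf)(\Yf^\sharp-\Yf_h^\sharp).
\]
The first term has norm at most $C\tau_he^{-\gamma t}\|\Yf_0\|$, and $\tau_he^{-\gamma t}\le Ce^{-\tg t}\min\{1,\tau_h/t\}$ because $\tg<\gamma$ and $\tau_h<1$. In the second term, $\|\Pf-\Xf\|\le\|\Pf\|+1$. Hence $\|u^\sharp(t)-u_h^\sharp(t)\|$ also obeys the bound in \eqref{eq:Yerr}. This proves (a) and (c). Since
\[
\int_0^\infty\min\{1,\tau_h/t\}^2\,dt=2\tau_h,
\]
squaring and integrating the two bounds proves (b) and (d).
\end{proof}

\end{document}
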